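\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\w{\mathbf w}\def\x{\mathbf x}\def\z{\mathbf z}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\h{\mathbf h}
\def\E{\mathbb E}\def\R{\mathbb R}\def\I{\mathbb I}\def\W{\mathcal W}\def\OPT{\mathrm{OPT}}\def\He{\mathrm{He}}

\title{Large-scale Optimization of NDCG under Arbitrary Labels\\ with Provable Global Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for NDCG come with guarantees for a surrogate, usually convergence to a stationary point. We give guarantees for the metric itself, relative to the best linear scoring function and without assuming that any such function fits the labels. On lists of $n$ items every ranking is within a factor $O(\log n)$ of optimal, and we know of no earlier efficient algorithm that does better. We prove three results. First, for $d$-dimensional features from well-conditioned log-concave distributions, which are unknown and may change with the query, a spectral algorithm attains a constant fraction of the optimal NDCG. It uses $d\cdot\mathrm{polylog}(n)$ training queries and time almost linear in $n$. If labels may depend on the whole list, it loses a further factor $O(\log\log(1/\OPT))$. Second, for Gaussian features and arbitrary labels, the optimal NDCG can be approached within any fixed $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}n^{1+o(1)}$. Third, the logarithmic discount is essential to the first result. For top-$K$ NDCG, no efficient statistical query algorithm can guarantee more than an $n^{-1+o(1)}$ fraction of the optimum.
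\end{abstract}

\section{Introduction}

A ranking of $n$ items for a query is most often judged by its Normalized Discounted Cumulative Gain \citep{jk02}. If item $i$ has relevance grade $y_i$ and is placed at rank $r_i$, this is
\begin{equation}\label{eq:ndcg}
\mathrm{NDCG}=\frac1Z\sum_{i=1}^n\frac{2^{y_i}-1}{\log_2(1+r_i)},
\end{equation}
where $Z$ is the largest value of the sum over all rankings. Top-$K$ NDCG keeps only the first $K$ positions, both in the sum and in $Z$.

Qiu et al.\ \citep{qiu22} showed that smooth surrogates of both metrics can be driven to stationary points by stochastic algorithms whose steps do not scan the list. Their guarantees, and later improvements, leave open the question behind them: \emph{can an efficient algorithm come provably close to the best NDCG in the model class?}

There are two obstacles. The first is that \eqref{eq:ndcg} is discontinuous and non-concave. For linear scores and $n=2$, maximizing it is agnostic learning of halfspaces, which is believed intractable without a condition on the features \citep{dan16}. The second is the length of the list. Even for Gaussian features, the top of a ranking is a region of probability about $1/n$. Guarantees for classification say little at that scale, unless the exponent of their running time grows with $n$.

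We overcome the second obstacle for linear scores on log-concave features. The main observation is a match between the discount in \eqref{eq:ndcg} and Chebyshev's inequality. Suppose an item has rank $r$ under the current weights and is near the top under the optimal weights. Then it stands about $\sqrt{\log r}$ standard deviations from the items above it, in the direction in which the two weight vectors differ. If the relevant items have a bounded second moment in that direction, at most an $O(1/\log r)$ fraction of them can do this. But $1/\log r$ is what NDCG already pays for them at rank $r$. So either the current weights are within a constant factor of optimal, or a second-moment matrix reveals a better direction.

Our results are as follows.
\begin{itemize}
\item We give a constant-factor approximation of NDCG for well-conditioned log-concave features, with sample size nearly linear in $d$ and polylogarithmic in $n$ (Theorem~\ref{thm:const}). The factor does not depend on the list length.
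\item For Gaussian features we give an additive approximation scheme for NDCG under arbitrary labels, whose running time is almost linear in $n$. It also covers top-$K$ NDCG when relevant items are few (Theorem~\ref{thm:ptas}).
\item We prove statistical query lower bounds for every discount that decays faster than $1/\log r$ (Theorem~\ref{thm:sq}). In particular NDCG and top-$K$ NDCG, which have the same stationarity rate in \citep{qiu22}, differ sharply in how well they can be approximated.
\end{itemize}
These results are theoretical. They concern a linear scorer, such as the last layer of a network on fixed features, and their constants are far from practical.

\section{Related Work}

{\bf NDCG Optimization.} The surrogates of \citep{qiu22} are finite-sum coupled compositional problems, whose stationary points have since been studied in depth \citep{wy22,jiang26}. Consistent convex surrogates \citep{rty11,pu26} control NDCG when the surrogate risk approaches its minimum over all functions. They give no comparison with the best member of a misspecified class. Perceptron methods have NDCG guarantees under a margin condition \citep{ct15}. Langevin boosting converges globally in the limit \citep{up20}, without a polynomial time bound. Wang et al.\ \citep{wang13} gave a statistical justification for slowly decaying discounts. Ours is computational.

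{\bf Agnostic Learning of Halfspaces.} The closest earlier results correspond to $n=2$. Under Gaussian features, error $\mathrm{opt}+\epsilon$ is attainable in time $d^{\mathrm{poly}(1/\epsilon)}$ \citep{kkms08}, also by a halfspace \citep{dkktz21}, and statistical query algorithms cannot do better \citep{dkpz21}. Long lists would require $\epsilon<1/n$ there. Error $O(\mathrm{opt})+\epsilon$ is attainable in polynomial time \citep{dks18}, but when positive labels are rare and noisy the constant classifier already meets that bound; see the discussion in \citep{mmv26}. For halfspaces of probability $1/n$, the algorithms of \citep{dkktz22,drz24} assume restricted noise and take time $d^{O(\log n)}$.

{\bf Spectral Methods.} We borrow several ideas. Vempala \citep{vem10} finds a relevant subspace from the second moments of positive examples. Projecting a random sample onto a top eigenspace is used in list-decodable estimation \citep{dkklt21}. Improving a weight vector by guessed directions from moment subspaces appears in \citep{dkktz22,drz24}. Our local refinement adapts the dimension reduction of \citep{dkktz21,dlv05}, and our lower bound uses the hidden-direction method of \citep{dks17,fgrvx17}. What is new is the grouping of items by the logarithm of their rank, the comparison of the discount with second moments, and a search of size $n^{o(1)}$ built on them.

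\section{Preliminaries}

A training example is a query $q$ with features $\x_1,\dots,\x_n\in\R^d$ and grades $y_1,\dots,y_n\in\{0,\dots,y_{\max}\}$, where $n,d\ge2$. Examples are i.i.d., and the learner sees only features and grades.

\begin{ass}\label{ass}
Given $q$, the features are i.i.d.\ with density proportional to $e^{-V_q}$, where $V_q$ is twice continuously differentiable and $I\preceq\nabla^2V_q\preceq\kappa I$. The learner knows $\kappa$ but not $V_q$.
\end{ass}

The conditional law of the grades given $q$ and the whole list is arbitrary. We call the labels \emph{itemwise} if the pairs $(\x_i,y_i)$ are i.i.d.\ given $q$. In that case the law of $y_i$ is still an arbitrary function of $(q,\x_i)$.

Let $D(r)=1/\log_2(1+r)$ and $\Lambda=\log_2(1+n)$. Let $G_i=(2^{y_i}-1)/Z$, with $G_i=0$ if $Z=0$. Then
\begin{equation}\label{eq:norm}
G_i\ge0,\qquad \sum_iG_iD(\pi(i))\le1\quad\text{for every permutation }\pi .
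\end{equation}
In particular $G_i\le1$. For a unit vector $\w$, let $r_i(\w)$ be the rank of item $i$ in decreasing order of $\w\cdot\x_i$. Ties have probability zero. The objective is
\[
N(\w)=\E\sum_iG_iD(r_i(\w)),\qquad \OPT=\max_{\|\w\|=1}N(\w)=N(\w_*).
\]
The maximum exists because $N$ is continuous. Since $Z\le\sum_i(2^{y_i}-1)$, every ranking scores at least $1/\Lambda$ on a query that has a relevant item. Hence $N(\w)\ge\OPT/\Lambda$ for all $\w$.

When a unit vector $\w$ is fixed, $\x_{(r)}$ and $G_{(r)}$ belong to the item of rank $r$ under $\w$, and $r^*$ is the rank of that item under $\w_*$. We write $\w_*=\cos\theta\,\w+\sin\theta\,\bu$ with a unit vector $\bu\perp\w$. The projection onto a subspace $H$ is $P_H$, and $\bar\Phi$ is the standard normal tail. The letters $c,C$ denote positive absolute constants that may change between lines. Time is counted in real arithmetic operations, with exact singular value decompositions at cubic cost.

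\section{Optimizing NDCG within a Constant Factor}\label{sec:const}

Fix $\w$ with $\theta\le\pi/2$, and let $\eta=1/(8\kappa)$. We compare each item with the average of the items above it. Define the residuals $\z_1=0$ and
\begin{equation}\label{eq:res}
\z_r=P_{\w^\perp}\Big(\x_{(r)}-\frac1{r-1}\sum_{j<r}\x_{(j)}\Big),\qquad r\ge2 .
\end{equation}
The first lemma says that an item needs a large residual along $\bu$ to climb far.

\begin{lemma}\label{lem:climb}
For each $r\ge e^{C\kappa}$ there is an event $B_r$, determined by the features of the $r-1$ items above $\x_{(r)}$, with $\Pr(B_r\mid q,\x_{(r)})\le2e^{-\sqrt r/4}$ and the following property. Outside $B_r$, if $(\bu\cdot\z_r)^2<\eta\log_2(1+r)$ then $r^*>\sqrt r$, and so $D(r^*)\le2D(r)$.
\end{lemma}

Next we group the ranks. A \emph{scale} is a number $L\in\{1,2,4,\dots\}$ with $L\le\Lambda$, and there are at most $\Lambda$ scales. Put
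\[
R_L=\{r\le n: L\le\log_2(1+r)<2L\},\qquad \nu_L(A)=\E\sum_{r\in R_L}G_{(r)}\I(\z_r\in A).
\]
Let $\beta_L$ be the total mass of $\nu_L$, and let $\mu_L=\nu_L/\beta_L$. As $D(r)>1/(2L)$ on $R_L$, \eqref{eq:norm} gives
\begin{equation}\label{eq:mass}
\sum_{r\in R_L}G_{(r)}\le2L,\qquad \sum_L\frac{\beta_L}{L}\le2N(\w)\le 2 .
\end{equation}
To sample from $\mu_L$, take a query and select at most one $r\in R_L$, choosing each with probability $G_{(r)}/(2L)$. A selection is made with probability $\beta_L/(2L)$, and the selected $\z_r$ has law $\mu_L$.

Let $\delta=(\eta/\Lambda)^{C_0}$ for a large absolute constant $C_0$, and let $\ell=\ln(1/\delta)$. A \emph{$(\Delta,\xi)$-filter} is a procedure that maps $S$ independent samples from $\mu_L$ to a subspace $H\subseteq\w^\perp$. Whenever $\beta_L\ge\delta$, it must satisfy, with probability at least $1-\delta$,
\[
\dim H\le\Delta L,\qquad \mu_L\{(\bv\cdot\z)^2\ge\eta L/4\}\le\xi_L\quad\text{for all }\bv\in\w^\perp\text{ with }\bv\perp H,\ \|\bv\|\le1 .
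\]
Filters exist because the labels can choose only among $4^L$ items at scale $L$. This limits the number of directions in which they can inflate the second moment.

\begin{lemma}\label{lem:filter2}
For every subspace $H\subseteq\w^\perp$,
\begin{equation}\label{eq:mgf}
\int\exp(\|P_H\z\|^2/8)\,d\nu_L(\z)\le16^L\,2^{\dim H/2}.
\end{equation}
Let $S=C(\Lambda+\ell)^2(d+\ell)$. The span of the eigenvectors of the empirical second-moment matrix with eigenvalue above $6$ is a filter with $\Delta=32\ell$ and $\xi_L=28/(\eta L)$.
\end{lemma}

We say that a unit vector $\w$ with $\theta\le\pi/2$ is \emph{settled} if $\sin\theta\le\delta$, or if
\begin{equation}\label{eq:settled}
\nu_L\{(\bu\cdot\z)^2\ge\eta L\}\le\xi_L\beta_L+\delta\qquad\text{for every scale }L .
\end{equation}
By Lemma~\ref{lem:climb} and \eqref{eq:mass}, condition \eqref{eq:settled} limits how much $\w_*$ can gain over $\w$. When it fails, a noticeable fraction of the projected samples $P_H\z$ have a component of order $\sqrt L$ along $\bu$, and their length is not much larger. Each of them is a direction of progress. The algorithm cannot recognize these samples, so it tries them all. This is Algorithm~\ref{alg:1}.

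\begin{algorithm}[t]
\caption{Spectral Search for NDCG}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\eta$, and a $(\Delta,\xi)$-filter with sample size $S$
\STATE Set $\chi=c_0\eta/\Delta$ for a small constant $c_0$, $T=\lceil4\ell/\chi\rceil$, and $S'=\lceil\delta^{-3}\rceil$
\STATE Let $\W_0$ consist of any unit vector and its negative
\FOR{$t=1,\dots,T$}
\STATE Draw $S'(S+S')$ fresh queries and set $\W_t=\emptyset$
\FOR{each $\w\in\W_{t-1}$ and each scale $L$}
\STATE Extract $S+S'$ samples of $\mu_L$ from these queries; skip $(\w,L)$ if there are too few
\STATE Apply the filter to the first $S$ samples to obtain $H$
\FOR{each of the other $S'$ samples $\z$ with $P_H\z\ne0$}
\STATE Let $\h=P_H\z/\|P_H\z\|$
\STATE Add $\cos\phi\,\w+\sin\phi\,\h$ to $\W_t$ for every multiple $\phi$ of $\pi/\lceil4\pi/(\chi\delta)\rceil$
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Let $\W=\bigcup_t\W_t$. Return its best element $\hat\w$ on $C\delta^{-2}\ln(2|\W|)$ fresh queries
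\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $\eta\le1/4$. Suppose that \eqref{eq:norm} and \eqref{eq:mgf} hold and that the filter has $\ell\le\Delta\le C\ell^3/\eta^6$. Then $|\W|\le\exp(O(\ell^2\Delta/\eta))$, and $\W$ contains a settled vector with probability at least $0.95$.
\end{lemma}

\begin{thm}\label{thm:const}
Suppose Assumption~\ref{ass} holds and a query has a relevant item with probability at least $1/2$. Algorithm~\ref{alg:1} with the filter of Lemma~\ref{lem:filter2} uses $d\,(8\kappa\Lambda)^{O(1)}$ queries and time $(nd^2+d^3)\exp(O(\kappa\ln^3(8\kappa\Lambda)))$. With probability at least $0.9$ its output satisfies
\[
N(\hat\w)\ge\frac{c\,\OPT}{\kappa+2^{y_{\max}}}\quad\text{for itemwise labels},\qquad
N(\hat\w)\ge\frac{c\,\OPT}{\kappa+\ln\ln(3/\OPT)}\quad\text{for arbitrary labels}.
\]
\end{thm}

{\bf Remark:} For fixed $\kappa$ the last factor in the running time is $\exp(O((\log\log n)^3))=n^{o(1)}$. The theorem needs no signal beyond a good value of $\OPT$. Suppose some linear ranker is perfect on one percent of the queries and the remaining labels are adversarial. Then $N(\hat\w)$ stays above a positive constant as $n\to\infty$, whereas the trivial guarantee $\OPT/\Lambda$ tends to zero.

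\section{Optimizing NDCG and Top-$K$ NDCG to Any Accuracy}\label{sec:ptas}

In this section the features are i.i.d.\ $\mathcal N(0,I)$, the labels are arbitrary, and $\eta\le1/4$ is an accuracy parameter. We treat both metrics through the objective
\[
F(\w)=\E\sum_iG_iD_K(r_i(\w)),\qquad D_K(r)=D(r)\,\I(r\le K),
\]
where the weights $G_i$ satisfy \eqref{eq:norm} and either $K=n$ or $K\le1/\eta$. Here $\w_*$ denotes a maximizer of $F$. In place of \eqref{eq:res} we use $\z_r=P_{\w^\perp}\x_{(r)}$. These vectors are i.i.d.\ standard Gaussian on $\w^\perp$ and independent of the scores under $\w$. So $\nu_L$ is at most $4^L$ times the Gaussian measure, and \eqref{eq:mgf} still holds.

Second moments bound the gain from climbing items only by a multiple of $N(\w)$. Fourth moments make it negligible. Let $\He_k(\z)$ be the Hermite tensor of order $k$, so that $\langle\He_k(\z),\bv^{\otimes k}\rangle$ is the $k$-th monic Hermite polynomial of $\bv\cdot\z$ for unit $\bv$. The \emph{flattening} of a tensor is the matrix whose rows are indexed by its first index.

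\begin{lemma}\label{lem:filter4}
Let $\tau_L=\max\{2,\eta^3L\}$ and $S=Cd^4(\Lambda+\ell)^4/\delta$. Flatten the empirical mean of $\He_4(\z)$, and take the span of the left singular vectors with singular value above $\tau_L$. This is a filter with $\Delta=C\ell^3/\eta^6$ and $\xi_L=288\,\tau_L/(\eta L)^2$.
\end{lemma}

We also need to know how ranks change with the weights. Write $r'\succeq r$ if $r'\ge r$, or if $r'>1/\eta$ and $\ln(1+r')\ge(1-2\eta)\ln(1+r)$. For both choices of $K$,
\begin{equation}\label{eq:succ}
r'\succeq r\quad\Longrightarrow\quad D_K(r')\le(1+4\eta)D_K(r).
\end{equation}
Angles are naturally measured in units of $1/t_n$, where $t_n=\sqrt{\ln(n/\eta)}$.

\begin{lemma}\label{lem:ranks}
There is an absolute constant $C_1\ge4$ for which the following holds. Let $\w'=\cos\theta\,\w+\sin\theta\,\bu$ with orthonormal $\w,\bu$ and $\theta\in[0,\pi/2]$. Let $\lambda=\theta t_n$, and let $r'$ be the rank of $\x_{(r)}$ under $\w'$. Each statement below holds with probability at least $1-C\eta$.
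\begin{enumerate}
\item[(a)] Every $r$ with $\ln r\ge C_1(1+\lambda)^2/\eta^2$ has $r'\succeq r$ and $r\succeq r'$.
\item[(b)] If $\lambda\le\eta^{40}$, every $r$ has $r'\succeq r$ and $r\succeq r'$. Consequently $|F(\w)-F(\w')|\le C\eta$.
\item[(c)] If $m\ge1/\eta$ is a fixed integer and $\lambda\ge C_1\sqrt{\ln m}$, every $r\le m$ has $r'>m$.
\item[(d)] Every $r$ with $\ln r\ge C_1/\eta$ and $(\bu\cdot\z_r)^2<\eta\log_2(1+r)$ has $r'\succeq r$.
\end{enumerate}
\end{lemma}

We fix the parameters
\begin{gather*}
m=\lceil e^{C_1/\eta^3}\rceil,\qquad R=C_1\sqrt{\ln m},\qquad m'=\lceil e^{C_1(1+R)^2/\eta^2}\rceil,\\
\rho=1-\big(\eta^{40}/(3R)\big)^2,\qquad k_0=\lceil\ln(m'/\eta)/(1-\rho)\rceil .
\end{gather*}
They depend only on $\eta$, and $k_0=\mathrm{poly}(1/\eta)$. We write $C_\eta$ for a quantity that depends only on $\eta$.

Parts (c) and (d) will show that a settled vector is either nearly optimal or within angle $R/t_n$ of $\w_*$. In the second case, part (a) shows that only the contribution of the first $m'$ items remains to be optimized. To do so, fix $\w$ and an angle $\theta$. For $\bv\in\w^\perp$ with $\|\bv\|\le1$, give item $j$ the score
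\begin{equation}\label{eq:jitter}
\cos\theta\,\w\cdot\x_j+\sin\theta\,\big(\bv\cdot\x_j+\sqrt{1-\|\bv\|^2}\,g_j\big),
\end{equation}
where the $g_j$ are fresh standard normal variables. Let $\Psi(\bv)=\E\sum_{r\le m'}G_{(r)}D_K(r')$, where $r'$ is the rank of $\x_{(r)}$ under \eqref{eq:jitter}.

\begin{lemma}\label{lem:series}
There are symmetric tensors $A_k$ with $\Psi(\bv)=\sum_{k\ge0}\langle A_k,\bv^{\otimes k}\rangle$ and $\sum_k\|A_k\|_F\le m'$. From $C_\eta d^{O(k_0^2)}$ queries, and in time $C_\eta d^{O(k_0^2)}n\log n$, one can compute symmetric $\hat A_1,\dots,\hat A_{k_0}$ with $\max_k\|\hat A_k-A_k\|_F\le\eta/k_0$ with probability at least $0.99$.
\end{lemma}

The bound on the norms involves neither $n$ nor $d$. As a result, $\Psi(\rho\bv)$ essentially depends on a subspace of dimension $C_\eta$, which Algorithm~\ref{alg:2} searches exhaustively.

\begin{algorithm}[t]
\caption{Spectral Search with Local Refinement}\label{alg:2}
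\begin{algorithmic}[1]
\REQUIRE $\eta$
\STATE Compute $\W$ as in Algorithm~\ref{alg:1}, with the filter of Lemma~\ref{lem:filter4}. Set $\W'=\W$
\STATE Draw one fresh batch of queries, of the size required by Lemma~\ref{lem:series}
\FOR{each $\w\in\W$ and each multiple $\theta\in[0,\min\{R/t_n,\pi/2\}]$ of $\eta^{40}/t_n$}
\STATE Compute $\hat A_1,\dots,\hat A_{k_0}$ from the batch
\STATE Let $U$ be spanned by the left singular vectors of their flattenings with singular value above $\eta/k_0^2$
\STATE Extend $U$ to $U'$ by one more direction of $\w^\perp$, if there is one
\STATE Add $\cos\theta\,\w+\sin\theta\,\bv$ to $\W'$ for all $\bv$ in an $\eta^{40}/(2R)$-net of the unit sphere of $U'$
\ENDFOR
\STATE Return the best element $\hat\w$ of $\W'$ on $C\eta^{-2}\ln(2|\W'|)$ fresh queries
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ptas}
Let the features be i.i.d.\ $\mathcal N(0,I)$, let the labels be arbitrary, and let $\epsilon\in(0,1)$. With $\eta=c\epsilon$, Algorithm~\ref{alg:2} uses $C_\eta d^{\mathrm{poly}(1/\eta)}\Lambda^{O(1)}$ queries and time $C_\eta d^{\mathrm{poly}(1/\eta)}n^{1+o(1)}$. With probability at least $0.9$,
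\[
N(\hat\w)\ge\OPT-\epsilon .
\]
If every query has at most $n_+$ relevant items, the same holds for top-$K$ NDCG with $\eta=c\epsilon/(n_+K)$.
\end{thm}

{\bf Remark:} For $n=2$ with one relevant item, $N(\w)$ is an increasing affine function of the accuracy of a halfspace on $\x_1-\x_2$. Hence the factor $d^{\mathrm{poly}(1/\epsilon)}$ is necessary for statistical query algorithms \citep{dkpz21}. The theorem shows that the exponent of $d$ need not grow with the list length.

\section{Limits for Steeper Discounts}\label{sec:lower}

Let $\tilde D$ be any nonnegative nonincreasing discount with $\tilde D(1)=1$. Define its normalized metric as in \eqref{eq:ndcg}, and let $\bar D_n=\frac1n\sum_{r\le n}\tilde D(r)$. A statistical query (SQ) algorithm \citep{kea98} adaptively chooses functions from whole labeled lists to $[0,1]$. Each call to its oracle returns the expectation up to an additive tolerance $\tau$. We allow it to output any ranking rule, linear or not.

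\begin{thm}\label{thm:sq}
Fix an integer $s\ge1$ and $\zeta\in(0,1/2)$, and let $\gamma=\zeta/(s+2)$. For all large $d$ and all $7\le n\le d^\gamma$, there is a family of instances with $\mathcal N(0,I)$ features and itemwise binary labels such that:
\begin{enumerate}
\item[(i)] on each instance, some linear ranker has value at least $c_s(\ln n)^{-s}$, where $c_s>0$ depends only on $s$;
\item[(ii)] for every SQ algorithm that makes at most $2^{d^\gamma}$ calls of tolerance $\tau=d^{-(s+1)/2+\zeta}$, there are an instance and a valid oracle for which its output has value at most $2\bar D_n$ with probability at least $0.99$.
\end{enumerate}
\end{thm}

{\bf Remark:} For top-$K$ NDCG we have $\bar D_n\le K/n$. Since $s$ is arbitrary, no SQ algorithm with polynomially many calls and inverse-polynomial tolerance guarantees a ratio better than $K\,\mathrm{polylog}(n)/n$. A random ranking already has ratio $1/n$.

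If $\tilde D(r)=o(1/\log r)$, then $\bar D_n=o(1/\log n)$, and the case $s=1$ rules out every constant ratio at tolerance $d^{-1+\zeta}$. Under the usual reading of tolerance $\tau$ as $\tau^{-2}$ samples, this is evidence that efficient algorithms need $d^{2-o(1)}$ samples for any such discount. For the standard discount, Theorem~\ref{thm:const} needs only $d\cdot\mathrm{polylog}(n)$.

\section{Conclusion}

For linear scores on well-conditioned log-concave features, NDCG can be approximated within a factor that does not depend on the list length, even when no linear ranker fits the labels. For Gaussian features it can be maximized to any fixed accuracy. The logarithmic discount is what makes the first guarantee possible. We leave open whether the $\log\log(1/\OPT)$ factor is needed for labels that depend on the whole list, whether Theorem~\ref{thm:ptas} extends beyond Gaussian features, and whether a gradient method can attain similar guarantees.

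\appendix

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:const}}

We need two more lemmas. They are proved with the others in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:cap}
Let $\x$ have a density as in Assumption~\ref{ass}, either on $\R^d$ or conditioned on a halfspace. Then $\E e^{\bv\cdot(\x-\E\x)}\le e^{\|\bv\|^2/2}$ for all $\bv$. Let $\bu$ be a unit vector, parallel to the boundary of the halfspace if there is one. Then for $s\ge0$,
\[
\Pr\big(\bu\cdot(\x-\E\x)\ge s\big)\ge\exp\big(-\tfrac23\kappa(s+2)^2-1\big).
\]
\end{lemma}

\begin{lemma}\label{lem:close}
In the setting of Theorem~\ref{thm:const}, if $\theta\le\pi/2$ and $\sin\theta\le\delta$, then $N(\w)\ge\OPT/6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Here $\Delta/\eta=O(\kappa\ell)$ and $\ell=O(\ln(8\kappa\Lambda))$. So $T=O(\kappa\ell^2)$ and $|\W|\le\exp(O(\kappa\ell^3))$. Each batch has $d\,\delta^{-O(1)}$ queries, and processing one vector takes time $(nd^2+d^3)\delta^{-O(1)}$. This gives the stated costs.

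With probability at least $0.9$, the set $\W$ contains a settled vector $\w$, and all validation scores are accurate within $\delta$. The first event is Lemma~\ref{lem:search}, and the second follows from Hoeffding's inequality. Since $N\ge1/(2\Lambda)$ everywhere, $N(\hat\w)\ge N(\w)-2\delta\ge N(\w)/2$. It remains to bound $N(\w)$ from below. By Lemma~\ref{lem:close} we may assume \eqref{eq:settled}.

Let $m\ge e^{C\kappa}$ be as large as Lemma~\ref{lem:climb} requires. We split the terms of $\OPT=\E\sum_rG_{(r)}D(r^*)$ into four groups.
\begin{itemize}
\item Terms with $r\le m$ contribute at most $\log_2(1+m)N(\w)$, because $D(r^*)\le1\le\log_2(1+m)D(r)$.
\item Terms with $r\in R_L$ and $(\bu\cdot\z_r)^2\ge\eta L$ for some $L$ contribute at most $\sum_L(28\beta_L/(\eta L)+\delta)$. By \eqref{eq:mass} this is at most $448\kappa N(\w)+\Lambda\delta$.
\item Terms with $r>m$ for which $B_r$ occurs contribute an amount that we call $B$.
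\item All other terms have $D(r^*)\le2D(r)$ by Lemma~\ref{lem:climb}, and contribute at most $2N(\w)$.
\end{itemize}
As $\Lambda\delta\le\OPT/4$, we obtain
\begin{equation}\label{eq:split}
\tfrac34\OPT\le\big(\log_2(1+m)+450\kappa\big)N(\w)+B .
\end{equation}

\emph{Arbitrary labels.} By \eqref{eq:norm}, $B\le\sum_{r>m}\Pr(B_r)\le Ce^{-\sqrt m/8}$. Choosing $m=\lceil e^{C\kappa}+C\ln^2(3/\OPT)\rceil$ makes $B\le\OPT/4$, and \eqref{eq:split} gives the claim.

\emph{Itemwise labels.} Take $m=\lceil e^{C\kappa}\rceil$. It suffices to show $B\le C2^{y_{\max}}N(\w)$. Write $r_1=r_1(\w)$. By exchangeability,
\[
B\le n\,\E\big[(2^{y_1}-1)Z^{-1}\I(r_1>m,\ B_{r_1})\big],\qquad N(\w)=n\,\E\big[(2^{y_1}-1)Z^{-1}D(r_1)\big].
\]
We compare the two expectations conditionally on $(q,\x_1,y_1)$ with $y_1\ge1$. Let $k$ be the number of relevant items, and let $\sigma(k)=\sum_{r\le k}D(r)$. Then $\sigma(k)\le Z\le2^{y_{\max}}\sigma(k)$.

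Both $k$ and $r_1$ have the form $Y=1+\mathrm{Bin}(n-1,p)$. Such a variable satisfies $\E Y^{-2}\le2\,\E[1/(Y(Y+1))]\le2/(np)^2$ and $\E Y^{-2}\le1$. Hence $\E Y^{-2}\le8/(\E Y)^2$. Put $\bar k=\lceil4\E k\rceil$ and $\bar r=\lceil4\E r_1\rceil$.

Concavity of $\sigma$ gives $\sigma(\bar k)/\sigma(k)\le1+\bar k/k$, so $\E Z^{-2}\le C/\sigma(\bar k)^2$. Given $r_1$, the items above item 1 are i.i.d.\ from the feature law conditioned on $\w\cdot\x>\w\cdot\x_1$, as in Lemma~\ref{lem:climb}. Therefore
\[
\Pr(r_1>m,\ B_{r_1})\le2\,\E e^{-\sqrt{r_1}/4}\le C\,\E r_1^{-2}\le CD(\bar r)^2 .
\]
By Cauchy--Schwarz, $\E[Z^{-1}\I(r_1>m,B_{r_1})]\le CD(\bar r)/\sigma(\bar k)$. On the other hand, Markov's inequality shows that $k\le\bar k$ and $r_1\le\bar r$ hold together with probability at least $1/2$. So $\E[Z^{-1}D(r_1)]\ge D(\bar r)/(2^{y_{\max}+1}\sigma(\bar k))$, which completes the comparison.
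\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}

\begin{proof}
For NDCG we have $F=N$. For top-$K$ NDCG with normalizer $Z^K$, take $G_i=(2^{y_i}-1)/(n_+Z^K)$. These weights sum to at most $1$, so \eqref{eq:norm} holds, and the metric equals $n_+F$. In both cases it is enough to show that, with probability at least $0.94$, $\W'$ contains a vector of value at least $F(\w_*)-C\eta$. Validation then loses at most $2\eta$, with probability at least $0.99$.

By Lemmas~\ref{lem:search} and~\ref{lem:filter4}, $\W$ contains a settled $\w$ with probability at least $0.95$.

\emph{Case 1: $\theta t_n\ge R$.} Then $\sin\theta>\delta$, so \eqref{eq:settled} holds. Every scale that contains a rank above $m$ has $L\ge2/\eta^3$, and so has $\xi_L=288\eta/L$. By \eqref{eq:mass}, the items with $r>m$, $r\in R_L$ and $(\bu\cdot\z_r)^2\ge\eta L$ have total expected weight at most $576\eta+\Lambda\delta$. By Lemma~\ref{lem:ranks}(c) and (d), all other items have $r^*\succeq r$, except on an event of probability $C\eta$. Now \eqref{eq:norm} and \eqref{eq:succ} give $F(\w_*)\le F(\w)+C\eta$.

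\emph{Case 2: $\theta t_n<R$.} Round $\theta$ down to the grid of Algorithm~\ref{alg:2}. For unit $\bv\perp\w$ write $\w(\bv)=\cos\theta\,\w+\sin\theta\,\bv$. By Lemma~\ref{lem:ranks}(b), $F(\w(\bu))\ge F(\w_*)-C\eta$.

Regard $g_j$ as an extra coordinate of $\x_j$. The scores \eqref{eq:jitter} at $\rho\bv$ then come from a unit vector in $\R^{d+1}$. This vector is at angle $\theta$ from $\w$, and at angle at most $3\theta\sqrt{1-\rho}\le\eta^{40}/t_n$ from $\w(\bv)$. Parts (a) and (b) of Lemma~\ref{lem:ranks}, applied in dimension $d+1$, give
\begin{equation}\label{eq:local}
\Big|F(\w(\bv))-\Psi(\rho\bv)-\E\sum_{r>m'}G_{(r)}D_K(r)\Big|\le C\eta\qquad\text{for every unit }\bv\perp\w .
\end{equation}
The last term inside the absolute value does not depend on $\bv$.

Assume that the estimates of Lemma~\ref{lem:series} succeed for this pair $(\w,\theta)$. Choose a unit $\bu'\in U'$ with $P_U\bu'=P_U\bu$. For any unit $\bv\perp\w$,
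\[
\Big|\Psi(\rho\bv)-A_0-\sum_{k=1}^{k_0}\langle\hat A_k,(\rho P_U\bv)^{\otimes k}\rangle\Big|\le3\eta .
\]
Indeed, dropping the terms with $k>k_0$ costs $m'\rho^{k_0}\le\eta$. Replacing each $A_k$ by $\hat A_k$ costs $\eta$ in total. Replacing the $k$ factors $\bv$ by $P_U\bv$ one at a time costs at most $\eta/k_0^2$ per factor, by the symmetry of $\hat A_k$ and the definition of $U$.

It follows that $|\Psi(\rho\bu)-\Psi(\rho\bu')|\le6\eta$, and \eqref{eq:local} gives $F(\w(\bu'))\ge F(\w_*)-C\eta$. The net supplies an element of $\W'$ within angle $\eta^{40}/t_n$ of $\w(\bu')$. Lemma~\ref{lem:ranks}(b) finishes this case.

\emph{Cost.} By Lemma~\ref{lem:search}, $|\W|\le\exp(O(\ell^5/\eta^7))\le C_\eta\exp(O(\ln^{10}\Lambda))=C_\eta n^{o(1)}$. When the estimates succeed, $\dim U\le k_0^5(m'+1)^2/\eta^2$, and the algorithm may skip any pair $(\w,\theta)$ that exceeds this bound. So $|\W'|\le C_\eta|\W|$. The sample sizes in Lemmas~\ref{lem:filter4} and~\ref{lem:series} give the rest.
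\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}
Let $\bar\Phi(b)=1/n$, so that $1<b\le\sqrt{2\ln n}$. Let $\alpha=c_s'(\ln n)^{-s}\le1/2$, and define
\[
\varphi(t)=1+\alpha n\,\I(|t|\ge b)-Q(t)\,\I(|t|\le1).
\]
Here $Q$ is the even polynomial of degree at most $2s$ such that $\E[(\varphi(g)-1)g^j]=0$ for $0\le j\le2s+1$, where $g\sim\mathcal N(0,1)$. The odd conditions hold by symmetry. The even conditions form a linear system whose matrix is an invertible Gram matrix depending only on $s$. Its right side is $O_s(\alpha\ln^sn)$. So $|Q|\le1$ on $[-1,1]$ if $c_s'$ is small, and then $0\le\varphi\le n$.

For a unit $\bv$, the instance $\mathcal P_\bv$ labels item $i$ relevant independently with probability $\varphi(\bv\cdot\x_i)/n$. The reference law $\mathcal P_0$ uses probability $1/n$.

(i) Consider the event that one item is relevant and has $\bv\cdot\x\ge b$, while all others are irrelevant and have $\bv\cdot\x<b$. It has probability at least $\alpha(1-2/n)^{n-1}\ge\alpha/10$. On this event the ranker $\bv$ has value $1$.

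(ii) Let $\mathcal L_\bv=d\mathcal P_\bv/d\mathcal P_0$, and let $a=\E[(\varphi(\bv\cdot\x)-1)(\varphi(\bv'\cdot\x)-1)]$. For one item the likelihood ratio is $\varphi$ if it is relevant, and $1-(\varphi-1)/(n-1)$ otherwise. Hence
\[
\E_0[\mathcal L_\bv\mathcal L_{\bv'}]=\Big(1+\frac a{n-1}\Big)^n .
\]
The Hermite expansion of $\varphi-1$ contains only even degrees of at least $2s+2$, and $\mathrm{Var}\,\varphi(g)\le n-1$. Thus $0\le a\le(n-1)|\bv\cdot\bv'|^{2s+2}$.

A random choice yields a set $\mathcal V$ of $\lfloor\exp(d^{2\gamma}/5)\rfloor$ unit vectors whose pairwise inner products are at most $d^{\gamma-1/2}$ in absolute value. For large $d$ and distinct $\bv,\bv'\in\mathcal V$,
\[
\E_0[(\mathcal L_\bv-1)(\mathcal L_{\bv'}-1)]\le4d^{-(s+1)+(2s+3)\gamma}\le\tau^2/2,\qquad \E_0(\mathcal L_\bv-1)^2\le2^n .
\]
Suppose that $f$ takes values in $[0,1]$ and that $\E_\bv f-\E_0f>\tau$ for $k$ members of $\mathcal V$. Summing and applying Cauchy--Schwarz gives $(k\tau)^2\le k2^n+k^2\tau^2/2$, so $k\le2^{n+1}/\tau^2$. The same bound holds for deviations of the other sign.

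Fix the random seed of the algorithm, and answer every call with its expectation under $\mathcal P_0$. This determines at most $2^{d^\gamma}$ functions and an output ranking rule. The metric of that rule is one more function with values in $[0,1]$. All these functions have $|\E_\bv f-\E_0f|\le\tau$, except for at most $(2^{d^\gamma}+1)2^{n+2}/\tau^2=o(|\mathcal V|)$ vectors $\bv$.

For every other $\bv$ the answers are valid. Under $\mathcal P_0$ the labels are independent of the features, and $Z\ge1$ whenever $Z\ne0$, so any ranking rule has value at most $\bar D_n$. The value of the output under $\mathcal P_\bv$ is therefore at most $\bar D_n+\tau\le2\bar D_n$, because $\tau\le1/n$. Averaging over the seed gives a single $\bv$ for which this happens with probability at least $0.99$, against the oracle that returns $\E_0f$ whenever that answer is valid.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

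\subsection{Proof of Lemma~\ref{lem:climb}}

\begin{proof}
Let $s=\sqrt{\eta\log_2(1+r)}$, and let $\bar\x$ be the average of the $r-1$ items above $\x_{(r)}$. Let $B_r$ be the event that fewer than $\sqrt r$ of them satisfy $\bu\cdot(\x-\bar\x)\ge s$.

Outside $B_r$, if $\bu\cdot\z_r<s$ then at least $\sqrt r$ items exceed $\x_{(r)}$ along both $\w$ and $\bu$. Since $\cos\theta,\sin\theta\ge0$, they also exceed it along $\w_*$. So $r^*>\sqrt r$, and $1+r^*\ge\sqrt{1+r}$ gives $D(r^*)\le2D(r)$.

Given $q$ and $\x_{(r)}$, the items above it, taken in random order, are i.i.d.\ from the feature law conditioned on a halfspace with normal $\w\perp\bu$. Let $a$ be the mean of $\bu\cdot\x$ under this law. By Lemma~\ref{lem:cap}, $\Pr(\bu\cdot\bar\x>a+1)\le e^{-(r-1)/2}$. By the same lemma, each item has $\bu\cdot\x\ge a+1+s$ with probability at least
\[
\exp\big(-\tfrac43\kappa s^2-13\kappa\big)\ge e^{-13\kappa}(1+r)^{-1/4}.
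\]
For $r\ge e^{C\kappa}$ the expected number of such items is at least $2\sqrt r$. By the Chernoff bound, there are fewer than $\sqrt r$ with probability at most $e^{-\sqrt r/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter2}}

\begin{proof}
Let $r\ge2$. Condition on $q$ and, if $r<n$, on the score at rank $r+1$. The top $r$ items, taken in random order, are i.i.d.\ from a law covered by Lemma~\ref{lem:cap}. For each of them, form its difference from the average of the other $r-1$, and project onto $\w^\perp$. Each resulting vector $\z'$ satisfies $\E e^{\bv\cdot\z'}\le e^{\|\bv\|^2}$. With $\mathbf g$ standard Gaussian on $H$,
\[
\E e^{\|P_H\z'\|^2/8}=\E e^{\mathbf g\cdot\z'/2}\le\E e^{\|\mathbf g\|^2/4}=2^{\dim H/2}.
\]
The residual $\z_r$ is one of these $r$ vectors, so $\E e^{\|P_H\z_r\|^2/8}\le r\,2^{\dim H/2}$. This also holds for $r=1$. Since $G_{(r)}\le1$ and $\sum_{r\in R_L}r\le16^L$, we obtain \eqref{eq:mgf}.

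Now let $\beta_L\ge\delta$ and $p=3L+\ell$. Then \eqref{eq:mgf} gives
\begin{equation}\label{eq:mgf2}
\E_{\mu_L}e^{\|P_H\z\|^2/8}\le e^{p+\dim H/2}\qquad\text{for every subspace }H\subseteq\w^\perp .
\end{equation}
Taking $\dim H=1$ and using Jensen's inequality shows that $\mu_L$ has sub-Gaussian norm $O(\sqrt p)$. For a law with sub-Gaussian norm at most $b\ge1$, the empirical second-moment matrix of $Cb^4(d+\ell)$ samples is within $1$ of its mean in spectral norm, with probability at least $1-e^{-\ell}$ \citep[Theorem 5.39 and Remark 5.40]{ver12}. Assume that this event holds.

For the subspace $H$ returned by the filter, Jensen's inequality and \eqref{eq:mgf2} give
\[
5\dim H\le\E_{\mu_L}\|P_H\z\|^2\le8p+4\dim H .
\]
Thus $\dim H\le8p\le32\ell L$. If $\bv\perp H$ and $\|\bv\|\le1$, then $\E_{\mu_L}(\bv\cdot\z)^2\le7$. Markov's inequality gives $\xi_L=28/(\eta L)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

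\begin{proof}
Each vector has $\delta^{-O(1)}$ children, and the depth is $O(\ell\Delta/\eta)$. This bounds $|\W|$.

One vector of $\W_0$ has $\theta\le\pi/2$. Consider a vector $\w\in\W_{t-1}$ with $\theta\le\pi/2$ that is determined by the earlier rounds and is not settled. We show that, with probability at least $1-3\delta$, it has a child with angle $\theta'\le\pi/2$ and $\sin\theta'\le(1-\chi/4)\sin\theta$.

Let $L$ violate \eqref{eq:settled}. Then $\beta_L>\delta$, so each query yields a sample with probability at least $\delta^2$. The batch therefore yields enough samples with probability at least $1-\delta$. The filter succeeds with probability at least $1-\delta$.

If $(\bu\cdot\z)^2\ge\eta L$, then one of $(P_H\bu\cdot\z)^2$ and $((\bu-P_H\bu)\cdot\z)^2$ is at least $\eta L/4$. The second event has $\mu_L$-probability at most $\xi_L$. Hence
\[
\mu_L\{(\bu\cdot P_H\z)^2\ge\eta L/4\}\ge\delta/\beta_L\ge\delta/(2L).
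\]
By \eqref{eq:mgf2} and Markov's inequality, outside an event of $\mu_L$-probability $\delta/(4L)$,
\[
\|P_H\z\|^2\le8\big(3L+\ell+\Delta L+\ln(4L/\delta)\big)\le C\Delta L .
\]
So each of the last $S'$ samples gives $(\bu\cdot\h)^2\ge\chi$ with probability at least $\delta/(4L)\ge\delta^2$. At least one of them does, with probability at least $1-\delta$.

For this $\h$, the distance from $\w_*$ to $\mathrm{span}(\w,\h)$ is $\sqrt{1-(\bu\cdot\h)^2}\sin\theta\le(1-\chi/2)\sin\theta$. The grid has spacing at most $\chi\delta/4\le(\chi/4)\sin\theta$ and is closed under negation. It therefore contains the required child.

Follow such children from $\W_0$. Since $(1-\chi/4)^T\le\delta$, we reach a settled vector within $T$ rounds. The failure probability is at most $3\delta T\le C\delta\ell^4/\eta^7\le0.05$, if $C_0$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter4}}

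\begin{proof}
Let $\beta_L\ge\delta$ and $p=3L+\ell$. Then $\mu_L$ has density at most $e^p$ with respect to the Gaussian measure on $\w^\perp$. So $\E_{\mu_L}|f|\le e\|f\|_p$ for every $f$, where $\|\cdot\|_p$ is the Gaussian $L^p$ norm.

Let $M=\E_{\mu_L}\He_4(\z)$, and let $\hat M$ be its estimate. By Gaussian hypercontractivity, each entry of $\He_4(\z)$ has second moment $O(p^4)$ under $\mu_L$. Markov's inequality then gives $\|\hat M-M\|_F\le1$ with probability at least $1-\delta$. Assume that this event holds.

We use the following consequence of Lata{\l}a's moment bound \citep{lat06}, in the form given for polynomials in \citep[Theorem 1.3]{aw15}. For every tensor $A$ of order four and every $p\ge2$,
\begin{equation}\label{eq:latala}
\|\langle A,\He_4\rangle\|_p\le C\big(p^{3/2}\|A\|_F+p^2\|A\|_{\mathrm{inj}}\big),
\end{equation}
where $\|A\|_{\mathrm{inj}}$ is the supremum of $\langle A,\bv_1\otimes\dots\otimes\bv_4\rangle$ over unit vectors. The cited bound is a sum of terms $p^{|\mathcal J|/2}\|A\|_{\mathcal J}$ over the partitions $\mathcal J$ of the four indices. The partition into singletons gives the injective norm, and every other norm $\|A\|_{\mathcal J}$ is at most $\|A\|_F$. Symmetrizing $A$ increases neither norm in \eqref{eq:latala}.

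Let $k=\dim H$. Let $A$ be the sum of the products of the $k$ selected left and right singular vectors. Then $\|A\|_F=\sqrt k$ and $\|A\|_{\mathrm{inj}}\le1$, while $\langle M,A\rangle\ge k\tau_L-\sqrt k\ge k\tau_L/2$. By \eqref{eq:latala}, $k\tau_L\le C(p^{3/2}\sqrt k+p^2)$. Since $p\le4\ell L$ and $\tau_L\ge\eta^3L$,
\[
k\le C\big(p^3/\tau_L^2+p^2/\tau_L\big)\le C\ell^3L/\eta^6 .
\]
For a unit $\bv\in\w^\perp$ with $\bv\perp H$, we have $\langle M,\bv^{\otimes4}\rangle\le\tau_L+1$. As $t^4-6t^2+3\ge t^4/2-15$, this gives $\E_{\mu_L}(\bv\cdot\z)^4\le2\tau_L+32\le18\tau_L$. Markov's inequality gives the stated $\xi_L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ranks}}

\begin{proof}
We use three standard facts about the normal tail. First, $|(\ln\bar\Phi)'(s)|\le|s|+1$. Second, $e^{s^2/2}\bar\Phi(s)$ is decreasing. Third, $\bar\Phi(s)\ge c\,2^{-s^2}$ for $s\ge0$. The variables $b_r=\bu\cdot\z_r$ are i.i.d.\ standard normal.

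\emph{Parts (a) and (b).} Let $U_r=n\bar\Phi(\w\cdot\x_{(r)})$ and $U_r'=n\bar\Phi(\w'\cdot\x_{(r)})$. With probability at least $1-2\eta$, all scores under $\w$ and $\w'$ are at most $2t_n$ in absolute value, and $|b_r|\le2\sqrt{\ln(r/\eta)}$ for all $r$. The two scores of $\x_{(r)}$ then differ by at most $\theta|b_r|+\theta^2t_n$. Hence
\[
|\ln U_r'-\ln U_r|\le\omega_r:=6\lambda\sqrt{\ln(r/\eta)}+3\lambda^2 .
\]

The $U_r$ are the order statistics of $n$ uniform variables on $[0,n]$. So $\#\{r:U_r\le s\}/s$ is a reverse martingale in $s$, with mean $1$ and variance at most $1/s$. By Doob's inequality, with probability at least $1-\eta$ it stays within $1\pm\eta$ for all $\eta^{-3}\le s\le n$. On this event, $U_r\ge\eta^{-3}$ implies $r/U_r\in[1-\eta,1+\eta]$, and $U_r<\eta^{-3}$ implies $r\le2\eta^{-3}$. The same holds for $U_r'$ and $r'$.

Suppose that $r\ge\eta^{-8}$ and $\omega_r\le(\eta/2)\ln r$. Then both $U_r$ and $U_r'$ are at least $\eta^{-3}$, and
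\begin{equation}\label{eq:logrank}
|\ln r'-\ln r|\le\omega_r+3\eta\le\eta\ln r .
\end{equation}
This implies $r'\succeq r$ and $r\succeq r'$. The hypothesis of (a) implies both suppositions, which proves (a).

If $\lambda\le\eta^{40}$, then \eqref{eq:logrank} holds for all $r\ge\eta^{-8}$. The variable $(U_r/U_{r+1})^r$ is uniform on $[0,1]$. So with probability at least $1-\eta$ we have $\ln(U_{r+1}/U_r)\ge\eta^{33}$ for all $r<\min\{n,\eta^{-16}\}$. Since $2\omega_r<\eta^{33}$ for $r\le\eta^{-16}$, the items with $r\le\eta^{-16}$ keep their relative order. By \eqref{eq:logrank}, every later item has $r'>\eta^{-8}$. Hence $r'=r$ for all $r\le\eta^{-8}$. The bound on $F$ follows from \eqref{eq:norm} and \eqref{eq:succ}.

\emph{Part (c).} Since $\theta\le\pi/2$, we have $t_n\ge(2C_1/\pi)\sqrt{\ln m}$. For large $C_1$ this gives $m^2/n\le e^{-t_n^2/2}$. So the solution of $n\bar\Phi(s)=m^2$ satisfies $s\ge t_n/\sqrt2$. By Chebyshev's inequality, with probability at least $1-2\eta$ each ranking has at least $m$ scores above $s$. An item in the top $m$ of both rankings then has $(\w+\w')\cdot\x\ge2s$. The expected number of items with this property is
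\[
n\bar\Phi\big(s/\cos(\theta/2)\big)\le m^2e^{-s^2\tan^2(\theta/2)/2}\le m^2e^{-\lambda^2/16}\le\eta .
\]

\emph{Part (d).} The number of $j<r$ with $b_j\ge\sqrt{\eta\log_2(1+r)}$ is binomial. Its mean is at least $c(r-1)(1+r)^{-\eta}\ge2(1+r)^{1-2\eta}$. So it is below $(1+r)^{1-2\eta}$ with probability at most $e^{-\sqrt r/4}$. These probabilities sum to at most $\eta$ over $r\ge e^{C_1/\eta}$. If $b_r^2<\eta\log_2(1+r)$, each such item $j$ stays above $\x_{(r)}$ under $\w'$. Thus $r'>(1+r)^{1-2\eta}$, and so $r'\succeq r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:series}}

\begin{proof}
Condition on the sorted scores under $\w$, index the items by their rank under $\w$, and fix $r\le\min\{m',n\}$. Then $D_K(r')$ is a function $f$, with values in $[0,1]$, of the standard Gaussian vector
\[
\mathbf b=\big(\bv\cdot\z_j+\sqrt{1-\|\bv\|^2}\,g_j\big)_{j\le n}.
\]
The function $f$ does not depend on $\bv$. Expand it as $f=\sum_\alpha\hat f_\alpha h_\alpha$ in orthonormal Hermite polynomials, where $\alpha$ ranges over $n$-tuples of nonnegative integers. Mehler's formula gives
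\[
\E_g\,h_\alpha(\mathbf b)=\prod_j\frac{\langle\He_{\alpha_j}(\z_j),\bv^{\otimes\alpha_j}\rangle}{\sqrt{\alpha_j!}} .
\]
The weight $G_{(r)}$ is independent of the $g_j$. Therefore
\[
\E[G_{(r)}f(\mathbf b)]=\sum_\alpha\hat f_\alpha\langle\hat G_\alpha,\bv^{\otimes|\alpha|}\rangle,\qquad
\hat G_\alpha=\E\Big[G_{(r)}\bigotimes_j\frac{\He_{\alpha_j}(\z_j)}{\sqrt{\alpha_j!}}\Big].
\]
Bessel's inequality gives $\sum_\alpha\hat f_\alpha^2\le1$ and $\sum_\alpha\|\hat G_\alpha\|_F^2\le1$. So $\sum_\alpha|\hat f_\alpha|\,\|\hat G_\alpha\|_F\le1$. Now group the terms by $|\alpha|$, symmetrize, average over the scores, and sum over $r$. This proves the expansion and the bound on the norms.

To estimate an entry of $A_k$, let $\bv_1,\dots,\bv_k$ be the corresponding vectors of an orthonormal basis of $\w^\perp$, possibly with repetition. For $0<h\le1/k_0$, consider
\[
\frac1{k!\,h^k}\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\,\Psi\Big(h\sum_{j\in J}\bv_j\Big).
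\]
Terms of degree below $k$ cancel. The term of degree $k$ gives exactly the entry. Terms of higher degree contribute at most $2^km'(kh)^{k+1}/(k!\,h^k)\le C_\eta h$.

Each query gives an unbiased estimate in $[0,1]$ of any value of $\Psi$. Estimating all the required values within $h^{k_0+1}$ adds at most $2h$ to the error of each entry. Take $h=d^{-k_0}/C_\eta$ with $C_\eta$ large enough. Hoeffding's inequality and a union bound give the stated sample size. Finally, symmetrizing the estimates does not increase their error.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cap}}

\begin{proof}
By the Brascamp--Lieb inequality \citep{bl76}, a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq I$, has covariance at most $I$. This applies to every exponential tilt of the law of $\x$. So the Hessian of its log moment generating function is at most $I$, which gives the first claim.

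For the second claim, let $t=s+2$, and let $\mathcal P$ and $\mathcal Q$ be the laws of $\x$ and $\x-t\bu$. The support is invariant under translation along $\bu$, so $\E[\bu\cdot\nabla V_q(\x)]=0$. Hence
\[
\mathrm{KL}(\mathcal P\|\mathcal Q)=\E[V_q(\x+t\bu)-V_q(\x)]\le\kappa t^2/2 .
\]
The set $A=\{\x':\bu\cdot(\x'-\E\x)\ge-2\}$ has $\mathcal P(A)\ge3/4$ by Chebyshev's inequality. Data processing gives $\mathcal P(A)\ln(1/\mathcal Q(A))\le\kappa t^2/2+\ln2$. Since $\mathcal Q(A)=\Pr(\bu\cdot(\x-\E\x)\ge s)$, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:close}}

\begin{proof}
Condition on $q$ and center the features, which changes no ranking. Let $t=\sqrt{2\ln(4n/\delta)}$. By Lemma~\ref{lem:cap}, with probability at least $1-\delta$ every item has $|\w\cdot\x|\le t$ and $|\bu\cdot\x|\le t$. On this event, two items whose scores under $\w$ differ by more than $4\delta t$ keep their order under $\w_*$, because $\tan\theta\le2\delta$.

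Let $\bar F$ be the tail function of $\w\cdot\x$. It is log-concave. So for $a\le t$, Lemma~\ref{lem:cap} gives
\[
-(\ln\bar F)'(a)\le-\ln\bar F(a+1)\le C\kappa t^2 .
\]
Write $a_j=\w\cdot\x_{(j)}$ and $\omega=C\kappa\delta t^3$. On the event above, $a_j-a_{2j}\le4\delta t$ implies $\bar F(a_j)/\bar F(a_{2j})\ge1-\omega$. This ratio is distributed as the $j$-th smallest of $2j-1$ uniform variables on $[0,1]$. It is at least $1-\omega$ only if $j$ of those variables lie in $[1-\omega,1]$. By Markov's inequality, this has probability at most $2\omega$.

Take a union bound over the powers of two $j\le n/2$. Outside an event of probability $\delta+2\Lambda\omega$, every item with $2j\le r<4j$ has $r^*>j>r/4$. Then $D(r^*)\le3D(r)$ for all $r$. If $C_0$ is large enough, $\delta+2\Lambda\omega\le1/(4\Lambda)\le\OPT/2$. Hence $\OPT\le3N(\w)+\OPT/2$.
\end{proof}

\end{document}
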